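# Almost Sure Versus Sure Feasibility in Stochastic Programming with Limited Memory

Claude

*Autonomous unpublished manuscript*

A model is studied in which each decision depends on a prescribed subset of finitely many independent observations. Observations and decisions lie in compact metric spaces, and the constraints are closed. The question is whether a Borel recourse function that is feasible almost surely can be changed on a null set into one that is Borel and feasible everywhere. This is always possible when the subsets form a totally balanced family, as sliding windows do. It is impossible in general, even for a strictly feasible linear program with five observations. For convex constraints in Euclidean space, a universally measurable correction exists under the continuum hypothesis. For nonconvex constraints none need exist, even when each decision uses only two observations.

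## 1. Introduction

Let $\Xi_1,\dots,\Xi_N$ be compact metric spaces, and let $\sigma_i$ be a Borel probability measure with support $\Xi_i$. Throughout, the observations $\xi=(\xi_1,\dots,\xi_N)\in\Xi=\prod\Xi_i$ are independent, with law $\sigma=\bigotimes\sigma_i$. There are $r$ decisions. The $k$th lies in a compact metric space $K_k$ and has a *memory set* $I_k\subset\{1,\dots,N\}$. The family $(I_k)$ is the *pattern*, in the sense of the information patterns of control theory [11]. A *recourse function* is a map
$$x=(x_1,\dots,x_r):\Xi\to K=K_1\times\cdots\times K_r$$
such that $x_k(\xi)$ depends only on the $\xi_i$ with $i\in I_k$.

Constraints are given by a closed set $\Delta\subset\Xi\times K$. We call $x$ *almost surely feasible* if $(\xi,x(\xi))\in\Delta$ almost everywhere, and *surely feasible* if this holds for every $\xi$. A *repair* of $x$ is a surely feasible recourse function, with the same pattern, that equals $x$ almost everywhere.

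Rockafellar and Wets [10, Proposition 7] proved that Borel repairs exist for Euclidean decisions and the nested pattern $I_k=\{1,\dots,k\}$. They needed no convexity, and they allowed any "laminary" measure, a class that includes product measures. They applied this to the minimization of
$$F(x)=\int f(\xi,x(\xi))\,d\sigma$$
over bounded recourse functions with values in $R^n$, under the following *standard assumptions*. The function $f$, with values in $(-\infty,+\infty]$, is measurable in $\xi$ and convex and lower semicontinuous in $x$. The set $D(\xi)=\{x\mid f(\xi,x)<\infty\}$ has nonempty interior, and the multifunction $\operatorname{cl}D$ is continuous. If $f$ is finite on an open set $U\times V$, then $f(\cdot,x)$ is summable over $U$ for each $x\in V$. The problem is *strictly feasible* if some bounded Borel recourse function satisfies $x(\xi)+\epsilon B\subset D(\xi)$ almost everywhere, where $\epsilon>0$ and $B$ is the closed unit ball.

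Their main theorem has two conclusions. First, an optimal recourse function, if one exists, can be taken Borel with $x(\xi)\in\operatorname{cl}D(\xi)$ everywhere. Second, under strict feasibility, continuous recourse functions give the same infimum. The proof proceeds stage by stage and relies on nothing being forgotten. We ask what survives when decisions may forget.

The closest work on nonnested patterns belongs to the theory of removal lemmas. Petrov [9] considers a measurable function of several variables with values in a compact metric space. He shows that a closed condition on its values, if satisfied almost everywhere, can be made to hold at all tuples of distinct points by a change on a null set. Coregliano and Razborov [4] prove a related theorem for limits of finite structures, and Austin and Tao [1] study approximate repairs. The general theorems of [4, 9] use the axiom of choice and give only Lebesgue measurable corrections. In [4], Borel corrections are constructed in special cases, and the question of a Borel version is raised. We know of no earlier example in which a Borel correction is impossible.

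Call a pattern *totally balanced* if the indices $1,\dots,N$ can be deleted one at a time so that, at each deletion, the remaining parts of the memory sets containing the deleted index are linearly ordered by inclusion. (Such families are also called $\beta$-acyclic; cf. [3].) Deleting the indices in decreasing order shows that every family of intervals qualifies. So does the delayed pattern $I_k=\{1,\dots,k-h\}\cup\{k\}$.

**THEOREM 1.** *If the pattern is totally balanced, every almost surely feasible Borel recourse function has a Borel repair.*

Under the standard assumptions, apply this to the graph of $\operatorname{cl}D$, restricted to a product of large balls. The first conclusion of Rockafellar and Wets then follows for all totally balanced patterns.

For other patterns, convexity still gives something. A *generalized limit* is a positive linear functional on $\ell^\infty$ extending the ordinary limit. It is *medial* if its restriction to $[-1,1]^{\mathbb N}$ is universally measurable. Medial limits exist under the continuum hypothesis, by a theorem of Mokobodzki [8], although their existence is not provable in ZFC [7].

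**THEOREM 2.** *Let the pattern be arbitrary and the decisions Euclidean.*

(a) *Suppose the sets $K_k$ and the sections $\Delta(\xi)$ are convex. Then every almost surely feasible Borel recourse function has a repair. If a medial limit exists, the repair can be taken universally measurable.*

(b) *Under the standard assumptions and strict feasibility, $F$ has the same infimum over continuous recourse functions as over bounded Borel ones.*

Our main result is that the repair in (a) cannot in general be Borel. Thus the second conclusion of Rockafellar and Wets survives the loss of memory, and the first does not.

**THEOREM 3.** *There is a strictly feasible linear program with five independent observations, bounded variables and continuous coefficients, satisfying the standard assumptions, with the following properties. One decision uses no observation, and each of the other five uses all observations but one. The minimum cost is attained by an almost surely feasible Borel recourse function and is approached by surely feasible continuous ones. No surely feasible Borel recourse function attains it.*

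Without convexity, universal measurability fails as well, and no set-theoretic hypothesis is involved.

**THEOREM 4.** *For each of the following patterns there is a closed constraint, with decisions in Cantor sets, that admits an almost surely feasible Borel recourse function but no surely feasible universally measurable one:*

(a) *four observations, with one decision for each triple;*

(b) *five observations, with one decision for each pair.*

It follows that Petrov's theorem has no Borel version, even for functions of two variables.

**COROLLARY.** *There are a compact metric space $X$ with an atomless Borel probability measure, a compact metric space $K'$, a Borel map $\varphi:X^2\to K'$ and a closed set $M\subset(K')^{15}$ such that*
$$(\varphi(p^a,p^b))_{1\le a<b\le6}\in M$$
*for almost all $(p^1,\dots,p^6)$, while no universally measurable map equal to $\varphi$ almost everywhere satisfies this condition for all distinct $p^1,\dots,p^6$.*

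The three examples behind Theorems 3 and 4 share one device. Certain relations among the observations hold level by level, and almost surely one of them eventually breaks. The level at which the first one breaks serves as a common clock for decisions that could not otherwise coordinate. On the null set where nothing breaks, the clock is missing. The device was suggested by overspill in nonstandard arithmetic, in connection with Woodin's question on Borel models that code every set of integers. No result from that subject is used.

**COUNTEREXAMPLE 1.** Let $U$ be the space of sequences $u=(\alpha_m(u),\rho_m(u))_{m\ge1}$ with $\alpha_m\in\mathbb Z_5$ and $\rho_m\in\mathbb Z_5^m$, under the uniform product measure. We call the $m$th term *level* $m$, and $\rho_m$ its *row*. The *secret* of a pair $(u,v)$ is the sequence $A_m=\alpha_m(u)+\alpha_m(v)$. Level $m$ of the pair is *sound* if at least one of $\rho_m(u),\rho_m(v)$ equals $(A_1,\dots,A_m)$.

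Let $d(u,v)\le\infty$ be the number of levels before the first unsound one. Each set $\{d\ge m\}$ is open and closed. Level $m$ is sound with probability at most $2\cdot5^{-m}$, so $d<\infty$ almost surely.

Take $\Xi_1=\dots=\Xi_4=U$, grouped in the pairs $\{1,2\}$ and $\{3,4\}$, and let $i^*$ denote the partner of $i$. Put
$$e_1=e_2=d(\xi_3,\xi_4),\qquad e_3=e_4=d(\xi_1,\xi_2),\qquad \ell=\min_i e_i. \tag{1.1}$$
Let $A^i$ be the secret of the pair containing $i$. The fifth observation is an index $j$ in the compact space $\{1,2,\dots,\infty\}$, with mass $2^{-j}$ at $j$. For $i\le4$ and $s\in\mathbb Z_5$, define
$$c_{is}(\xi)=\begin{cases}2^{-j}&\text{if } j<\infty,\ j\le\ell \text{ and } A^i_j=s,\\ 0&\text{otherwise.}\end{cases}$$
These functions are continuous.

The decisions are a constant $x_0\in[0,1]$, a vector $w\in[0,1]^4$ that may not depend on $j$, and vectors $y^i\in[0,1]^5$, $i\le 4$, where $y^i$ may not depend on $\xi_{i^*}$. The problem is to minimize $x_0$ subject to
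$$\sum_i w_i\ge1,\qquad \sum_s y^i_s\le1,\qquad c_{is}(\xi)\,(w_i-y^i_s)\le x_0\quad\text{for all } i,s. \tag{1.2}$$
One may think of $y^i$ as a guess at the $j$th symbol of the secret. The vector $w$ names a correct guesser without knowing $j$.

The other two examples use the following notation. Let $G=\prod_{m\ge1}\mathbb Z_2^m$ with Haar measure, and call $z_m$ the $m$th *row* of $z\in G$. Let $Y=\mathbb Z_2^{\mathbb N}$, and write $y|j$ for the first $j$ terms of $y$. Two strings are *incomparable* if neither is a prefix of the other. A family of strings is *thin* if it has no three pairwise incomparable members. We say that $y\in Y$ *fits $z$ up to* $\ell\le\infty$ if the family $z_1,\dots,z_j,\,y|j$ is thin for every finite $j\le\ell$. A string incomparable with a prefix of $z_\ell$ is incomparable with $z_\ell$ itself. Hence, for $1\le\ell<\infty$,
$$z_1,\dots,z_\ell\ \text{thin}\quad\Longrightarrow\quad z_\ell,\ \text{padded with zeros, fits } z \text{ up to }\ell. \tag{1.3}$$

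Choose $u\in G$ and $A^0,A^1,\delta\in Y$ independently and uniformly, and put $z_m=A^{\delta_m}|m$. Let $\lambda$ be the law of $(u,u+z)$, and let $C\subset G^2$ be its support. Both marginals of $\lambda$ are Haar measure. For $(u,v)\in C$, the rows of $u+v$ form a thin family.

**COUNTEREXAMPLE 2.** Take $\Xi_1=\dots=\Xi_4=G$. Let $d(u,v)$ now be the supremum of the $m$ for which the first $m$ rows of $u+v$ are thin, and define $e_i$ and $\ell$ by (1.1). The decision $y^i\in Y$ may not depend on $\xi_{i^*}$. The constraint is that, for at least one of the two pairs,
$$y^i+y^{i^*}\ \text{fits}\ \xi_i+\xi_{i^*}\ \text{up to }\ell. \tag{1.4}$$

**COUNTEREXAMPLE 3.** A *test* $T$ assigns roles to the indices $1,\dots,5$. There is one *clock* $a$, there are two *players* $b<b'$, and the remaining two indices are *checkers*. All 30 tests are used. Each test has two *parts*, $u_T$ and $v_T$. For the test $T$:

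- $\xi_b$ contains a copy of $u_T$, an element of $G$;
- $\xi_{b'}$ contains a copy of $v_T$, an element of $G$;
- each checker's observation contains a copy of $(u_T,v_T)$, an element of $C$;
- $\xi_a$ contains nothing.

Thus each $\Xi_i$ is a product of copies of $G$ and $C$. We give it the product $\sigma_i$ of the corresponding Haar measures and copies of $\lambda$. Every part is held by exactly three indices, and under $\sigma$ its three copies are independent.

Let $\ell\le\infty$ be the number of initial rows in which the three copies of every part agree. For each test $T$, the decision with memory $\{a,b\}$ has a component $y_T\in Y$, and the decision with memory $\{a,b'\}$ has a component $y'_T\in Y$. Let $z^T$ be the sum of $b$'s copy of $u_T$ and $b'$'s copy of $v_T$. The constraint is that, for at least one test,
$$y_T+y'_T\ \text{fits}\ z^T\ \text{up to }\ell. \tag{1.5}$$

*Remark.* We do not obtain a complete classification of patterns. Consider the pattern of all $k$-element subsets of $\{1,\dots,N\}$. By Theorem 1, Borel repairs always exist if $k\le1$ or $k=N$. By Theorem 4, after adding one-point observations and decisions, they can fail whenever $2\le k<N$, except possibly for $(k,N)=(2,3)$ and $(2,4)$. These two cases remain open. The Corollary uses an infinite space of values, so it does not settle the finitely valued question of [4].

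## 2. Background Results

For a compact metric space $W$, let $\mathcal K(W)$ be the compact metric space of its nonempty closed subsets under the Hausdorff distance. We use three standard facts [6].

- The Borel sets of $\mathcal K(W)$ are generated by the sets $\{Z\mid Z\cap O\ne\varnothing\}$ with $O$ open.
- A Borel subset of a product of two compact metric spaces, all of whose vertical sections are nonempty and compact, has a Borel selection.
- A nonmeager Borel subset of a compact metric space is comeager in some nonempty open set.

The first proposition lets conditional supports be treated as decisions. The idea parallels the use of iterated conditional laws as state variables [5].

**PROPOSITION 1.** *Let $H,T,W$ be compact metric spaces, $\tau$ a Borel probability measure on $T$, and $h:H\times T\to W$ a Borel map. Let $Z(\eta)$ be the support of the image of $\tau$ under $h(\eta,\cdot)$. Then $Z:H\to\mathcal K(W)$ is Borel. The set $Z(\eta)$ is the smallest closed set containing $h(\eta,t)$ for almost every $t$. If $\pi$ is a continuous map from $W$ to a compact metric space, then $\pi(Z(\eta))$ is the corresponding support for $\pi\circ h$.*

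*Proof.* The set $Z(\eta)$ meets an open set $O$ exactly when $\tau\{t\mid h(\eta,t)\in O\}>0$. This is a Borel condition on $\eta$ by Fubini's theorem. The second assertion is the definition of support. The third follows from the second, because $\pi$ preserves closed sets under both images and preimages. ∎

**PROPOSITION 2 (Smoothing).** *Let $\Gamma$ be a convex-valued multifunction from $\Xi$ to $R^n$ with compact graph. Let $x$ be a bounded Borel recourse function with $x(\xi)\in\Gamma(\xi)$ almost everywhere. Then there are uniformly bounded continuous recourse functions $x^\nu$, with the same pattern, such that $x^\nu\to x$ almost everywhere and*
$$\operatorname{dist}(x^\nu(\xi),\Gamma(\xi))\to0\quad\text{for every }\xi. \tag{2.1}$$
*If $\Gamma$ is continuous, the convergence in* (2.1) *is uniform.*

*Proof.* The domain of $\Gamma$ is closed and of full measure, so it is all of $\Xi$. On each $\Xi_i$, take a finite continuous partition of unity $(\phi_l)$ by nonzero functions with supports of diameter at most $1/\nu$. Put
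$$P_i^\nu(\xi_i,d\eta_i)=\sum_l\frac{\phi_l(\xi_i)\,\phi_l(\eta_i)}{\int\phi_l\,d\sigma_i}\,\sigma_i(d\eta_i),\qquad P^\nu=\bigotimes_iP^\nu_i,\qquad x^\nu=P^\nu x.$$
Then $x^\nu$ is continuous. It has the pattern of $x$ because $P^\nu$ is a product of probability kernels.

The operators $P^\nu$ preserve $\sigma$, so they are contractions on $L^1$. They converge to the identity on continuous functions, and hence on $L^1$. Pass to a subsequence along which $x^\nu\to x$ almost everywhere.

Fix $\xi$ and $\epsilon>0$. Since the graph is compact, $\Gamma(\eta)\subset\Gamma(\xi)+\epsilon B$ for all $\eta$ near $\xi$. The measure $P^\nu(\xi,\cdot)$ is absolutely continuous, and for large $\nu$ it is carried by that neighborhood. By convexity, $x^\nu(\xi)\in\Gamma(\xi)+\epsilon B$. If $\Gamma$ is continuous, it is uniformly continuous in the Hausdorff distance, so the size of the neighborhood can be chosen independently of $\xi$. ∎

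**PROPOSITION 3.** *In Counterexample* 1, *let $X_\infty$ be the compact set of all $(\xi_1,\dots,\xi_4)$ with $\ell=\infty$. Let $E$ be a Borel set that is nonmeager in $X_\infty$. Then there are $j<\infty$ and five points $\xi^s\in E$, $s\in\mathbb Z_5$, that agree in components $1,3,4$ and satisfy $A^1_j(\xi^s)=s$.*

*Proof.* We use the following extension property. Suppose the first $m$ levels of $(u,v)$ are given and sound. Prescribe any continuation of $u$ and any further symbols $A_{m+1},A_{m+2},\dots$. Then $v$ can be continued so that all levels are sound and the secret is as prescribed. Indeed, for $k>m$ take
$$\alpha_k(v)=A_k-\alpha_k(u),\qquad \rho_k(v)=(A_1,\dots,A_k). \tag{2.2}$$

A *position* of length $m$ specifies the first $m$ levels of all four components, with these levels sound in both pairs. By (2.2), each position defines a nonempty cylinder in $X_\infty$. These cylinders form a base for its topology. So there are a position $P$, of length $n$ say, and dense open subsets $O_1,O_2,\dots$ of its cylinder whose intersection lies in $E$.

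Put $j=n+1$. By (2.2), there are five positions $P_s$ of length $j$ that extend $P$, agree in components $1,3,4$, and have $A_j^1=s$. Now enumerate the pairs $(s,\nu)$. At the step for $(s,\nu)$, extend $P_s$ to a longer position whose cylinder lies in $O_\nu$. Copy its components $1,3,4$ into the other four positions, and extend their second components by (2.2). The five positions again have equal length and agree in components $1,3,4$. In the limit they define five points of $\bigcap_\nu O_\nu$ with the required properties. ∎

The next proof uses the Fourier analysis of the linearity test [2].

**PROPOSITION 4.** *Let $L,L':G\to Y$ be Haar measurable. Then for $\lambda$-almost every $(u,v)$, the sequence $L(u)+L'(v)$ does not fit $u+v$ up to $\infty$.*

*Proof.* Work with the variables $u,A^0,A^1,\delta,z$ that define $\lambda$. Almost surely $A^0\ne A^1$, and $\delta$ takes each value infinitely often. In that case a sequence $y$ fitting $z$ up to $\infty$ equals $A^0$ or $A^1$. For otherwise a long row on $A^0$, a long row on $A^1$ and a long prefix of $y$ would be pairwise incomparable. By symmetry, it is enough to show that
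$$E=\{L(u)+L'(u+z)=A^0\}$$
has probability zero.

Suppose it does not. By martingale convergence, for some $n$ there are values of $(u_m,A^0_m,A^1_m,\delta_m)_{m\le n}$ given which $E$ has probability greater than $3/4$. Condition on these values from now on, and put $j=n+1$.

The first $n$ rows of $u$ and $z$ are now fixed. Let $u^+$ and $z^+$ denote their remaining rows. Then $u^+$ is uniform on $\prod_{m>n}\mathbb Z_2^m$ and independent of $(z^+,A^0_j)$. Write
$$(-1)^{L(u)_j}=g(u^+),\qquad (-1)^{L'(u+z)_j}=g'(u^++z^+).$$
The product below equals $1$ on $E$ and is never less than $-1$, so
$$\mathbb E\big[g(u^+)\,g'(u^++z^+)\,(-1)^{A^0_j}\big]>\tfrac12. \tag{2.3}$$

The characters $\chi_S$ of the group are indexed by finite sets $S$ of entries $(m,l)$, where $m>n$ and $l\le m$. Averaging over $u^+$, we find that the left side of (2.3) equals
$$\sum_S\hat g(S)\,\hat g'(S)\ \mathbb E\big[\chi_S(z^+)(-1)^{A^0_j}\big], \tag{2.4}$$
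where $\sum_S|\hat g(S)\hat g'(S)|\le1$ by Parseval's identity.

Fix $S$. The $(m,l)$ entry of $z$ is $A^{\delta_m}_l$. Averaging over the single bit $A^0_j$ therefore gives zero unless
$$\#\{m\mid (m,j)\in S,\ \delta_m=0\}$$
is odd. The bits $\delta_m$ with $m>n$ are still independent and fair, so this number is odd with probability at most $1/2$. Hence (2.4) is at most $1/2$, contradicting (2.3). ∎

## 3. Deduction of the Main Results

*Proof of Theorem* 1. We use induction on $N$, for all choices of compact metric decision spaces at once. The case $N=0$ is trivial.

Relabel so that $N$ is the first index deleted, and so that the memory sets containing it are $I_1\subset\dots\subset I_p$. Write $\xi=(\eta,t)$ with $t=\xi_N$. Put $Z_0=\Xi_N$. For $1\le k\le p$, let
$$Z_k(\eta)\in\mathcal K(\Xi_N\times K_1\times\cdots\times K_k)$$
be the support of the image of $\sigma_N$ under
$$t\mapsto(t,x_1(\eta,t),\dots,x_k(\eta,t)).$$
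By Proposition 1, $Z_k$ is Borel. Since $I_1,\dots,I_k\subset I_k$, it depends only on the observations in $I_k\setminus\{N\}$.

Consider a reduced problem with observations $\eta$, decisions $Z_1,\dots,Z_p,x_{p+1},\dots,x_r$, and memory sets $I_k\setminus\{N\}$. Its pattern is totally balanced. Its constraints are
$$\pi_k(Z_k)=Z_{k-1}\qquad(1\le k\le p), \tag{3.1}$$
where $\pi_k$ drops the last coordinate, and
$$(\eta,t,z_1,\dots,z_p,x_{p+1},\dots,x_r)\in\Delta\quad\text{for all }(t,z_1,\dots,z_p)\in Z_p. \tag{3.2}$$

These constraints are closed. For (3.1), projection is continuous in the Hausdorff distance. For (3.2), each point of a Hausdorff limit is a limit of points of the approximating sets. By Proposition 1, the functions just defined satisfy (3.1) everywhere. By the same proposition and Fubini's theorem, they satisfy (3.2) for almost every $\eta$. The induction hypothesis therefore gives a Borel repair $Z'_1,\dots,Z'_p,x'_{p+1},\dots,x'_r$.

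We now construct $x'_1,\dots,x'_p$ in turn. Each will be Borel, have the correct memory set, agree almost everywhere with the original decision, and satisfy
$$(t,x'_1(\xi),\dots,x'_k(\xi))\in Z'_k(\eta)\quad\text{for every }\xi. \tag{3.3}$$
For $k=0$, with $Z'_0=\Xi_N$, this relation is trivial. Given it for $k-1$, put
$$\Phi_k(\xi)=\{z\in K_k\mid (t,x'_1(\xi),\dots,x'_{k-1}(\xi),z)\in Z'_k(\eta)\}.$$
This set is compact, and it is nonempty by (3.1). It depends only on the observations in $I_k$, and its graph is Borel. It thus has a Borel selection depending only on those observations.

Let $x'_k=x_k$ where $x_k\in\Phi_k$, and let $x'_k$ be the selection elsewhere. Then (3.3) holds for $k$. Almost everywhere we have $(t,x_1,\dots,x_k)\in Z_k(\eta)=Z_k'(\eta)$ and $x'_l=x_l$ for $l<k$. Hence $x'_k=x_k$ almost everywhere.

Finally, (3.2) and (3.3) for $k=p$ show that $x'$ is surely feasible. ∎

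*Proof of Theorem* 2. (a) Apply Proposition 2 with $\Gamma(\xi)=\Delta(\xi)$. Let $\Lambda$ be a generalized limit, and define $x'(\xi)=\Lambda\big((x^\nu(\xi))_\nu\big)$ coordinatewise. Then $x'$ has the pattern of $x$ and equals $x$ almost everywhere. For every vector $a$, (2.1) gives
$$a\cdot x'(\xi)\le\limsup_\nu a\cdot x^\nu(\xi)\le\max_{z\in\Delta(\xi)}a\cdot z.$$
Hence $x'(\xi)\in\Delta(\xi)$ for every $\xi$. If $\Lambda$ is medial, then $x'$ is a universally measurable function of the continuous map $\xi\mapsto(x^\nu(\xi))_\nu$. It is therefore universally measurable.

(b) Put
$$D^\epsilon(\xi)=\{x\mid x+\epsilon B\subset\operatorname{cl}D(\xi),\ |x|\le1/\epsilon\}.$$
We use the following facts from [10, Theorem 1 and Propositions 2 and 4], none of which involves the pattern. The functional $F$ is well defined and convex on bounded measurable functions, never equals $-\infty$, and is finite at strictly feasible ones. For small $\epsilon$, the multifunction $D^\epsilon$ is continuous with nonempty compact convex values. On its graph, $f$ is bounded above by a summable function of $\xi$.

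Let $x$ be a bounded Borel recourse function with $F(x)<\infty$. Mix $x$ with a small multiple of a strictly feasible recourse function. At an arbitrarily small increase in cost, we may then assume that $x(\xi)\in D^\epsilon(\xi)$ almost everywhere, for some small $\epsilon$.

Apply Proposition 2 with $\Gamma=D^\epsilon$. For large $\nu$ we have $x^\nu(\xi)\in D^{\epsilon/2}(\xi)$ for every $\xi$, so the functions $f(\xi,x^\nu(\xi))$ have a common summable majorant. They converge almost everywhere to $f(\xi,x(\xi))$, because a convex function is continuous on the interior of its domain. Fatou's lemma gives $\limsup F(x^\nu)\le F(x)$. ∎

*Proof of Theorem* 3. In Counterexample 1, let $f=x_0$ where (1.2) and the bounds on the variables hold, and let $f=+\infty$ elsewhere. The constant choice $x_0=w_i=1/2$, $y^i_s=1/10$ satisfies every inequality with a uniform margin. This gives strict feasibility and the interiority of $D$.

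The graph of $D$ is closed. Moving a point of $D(\xi)$ slightly toward the constant choice makes all inequalities strict, so that they persist near $\xi$. Thus $D$ is also lower semicontinuous. The remaining standard assumptions are immediate.

Fix $m\in\{1,2,\dots,\infty\}$, and put $p_i=\min(e_i,m)$ and $p=\min(\ell,m)$. If $j\le p_i<\infty$, let $y^i$ be the unit vector indexed by the $j$th entry of the row $\rho_{p_i}(\xi_i)$. Otherwise let $y^i=0$. This does not depend on $\xi_{i^*}$.

Suppose $1\le p<\infty$. Both members of at least one pair have $e_i=\ell$, and hence $p_i=p$. Level $p$ of that pair is sound, since $p\le\ell$. So there is an $i$ with
$$p_i=p\qquad\text{and}\qquad\rho_p(\xi_i)=(A^i_1,\dots,A^i_p).$$
Let $w$ be the unit vector of the least such $i$. If $p$ is $0$ or $\infty$, let $w$ be the first unit vector. This does not depend on $j$.

The first two conditions in (1.2) always hold. The third holds with $x_0=0$ whenever $j\le p<\infty$ or $j>\ell$. For $m=\infty$, we thus obtain an almost surely feasible Borel recourse function of cost $0$. For finite $m$, the decisions depend only on the first $m$ levels and on $\min(j,m+1)$, so they are continuous. They are surely feasible with $x_0=2^{-m-1}$.

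Now suppose that a surely feasible recourse function has $x_0=0$ and $w$ Borel. The four sets $\{w_i\ge1/4\}$ cover $X_\infty$, so one of them is nonmeager there. By symmetry we may take it to be the first. Let $j$ and $\xi^s$ be given by Proposition 3.

At the point $(\xi^s,j)$ we have $c_{1s}>0$, and therefore
$$y^1_s\ge w_1\ge\tfrac14.$$
These five points differ only in $\xi_2$, so $y^1$ is the same vector at all of them. Hence $\sum_sy^1_s\ge5/4$, contradicting (1.2). ∎

*Proof of Theorem* 4. In both examples, each set $\{\ell\ge j\}$ is open and closed. A failure to fit is witnessed by some finite $j\le\ell$, and so is an open condition. The constraints are therefore closed.

(a) In Counterexample 2, $d<\infty$ almost surely, since a uniform element of $G$ has three rows that differ in their first two entries. Let $y^i$ be row number $e_i$ of $\xi_i$, padded with zeros, and let $y^i=0$ if $e_i=\infty$. For a pair with $e_i=\ell<\infty$, the sum $y^i+y^{i^*}$ is the padded $\ell$th row of $\xi_i+\xi_{i^*}$. By (1.3), this Borel recourse function is almost surely feasible.

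Now take any universally measurable recourse function, and draw $\xi$ from $\lambda\otimes\lambda$. Then $\ell=\infty$. Once $(\xi_3,\xi_4)$ is fixed, $y^1$ and $y^2$ are Haar measurable functions of $\xi_1$ and $\xi_2$ respectively. By Proposition 4 and Fubini's theorem, (1.4) has probability zero for the first pair. The same holds for the second pair. So the recourse function is not surely feasible.

(b) In Counterexample 3, $\ell<\infty$ almost surely, because the copies of a part are independent and atomless. Let $e_{ab}$ be the number of initial rows in which $\xi_a$ and $\xi_b$ agree on all the parts they both hold. Then $e_{ab}\ge\ell$.

For a test $T$ with clock $a$ and players $b<b'$, let $y_T$ be row number $e_{ab}$ of $b$'s copy of $u_T$. Let $y'_T$ be row number $e_{ab'}$ of $b'$'s copy of $v_T$. Pad both with zeros, and use the zero sequence if the row number is $0$ or $\infty$. These functions are Borel and have the required memory sets.

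If $\ell=0$, (1.5) is vacuous. Suppose $1\le\ell<\infty$. The three copies of some part do not all agree in row $\ell+1$. So one of its holders, $a$, differs in that row from both of the other holders $b<b'$. Hence $e_{ab}=e_{ab'}=\ell$.

Take the test $T$ with clock $a$ and players $b,b'$. The first $\ell$ rows of $z^T$ coincide with those of the sum $u_T+v_T$ held by a checker, so they are thin. Moreover, $y_T+y'_T$ is the padded $\ell$th row of $z^T$. By (1.3), the constraint (1.5) holds. This proves almost sure feasibility.

Let $\mu$ be the law of $\xi$ obtained by drawing each $(u_T,v_T)$ from $\lambda$, independently over the tests, and giving all holders identical copies. Under $\mu$ we have $\ell=\infty$, and each $\xi_i$ has law $\sigma_i$.

Take any universally measurable recourse function. Fix a test $T$ and the data of all the other tests. The clock of $T$ holds neither $u_T$ nor $v_T$. Hence $y_T$ is a function of $u_T$ alone, and $y'_T$ is a function of $v_T$ alone. By Proposition 4 and Fubini's theorem, (1.5) has $\mu$-probability zero. There are finitely many tests, so
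$$\text{every universally measurable recourse function is infeasible }\mu\text{-almost everywhere.} \tag{3.4}$$
In particular, none is surely feasible. ∎

*Proof of the Corollary.* Let $(X,\sigma)$ be the space $\Xi$ of Counterexample 3. Let $(x_{ab})_{a<b}$ be the almost surely feasible recourse function just constructed. Define
$$\varphi(p,q)=\big(p,\ (x_{ab}(p_a,q_b))_{a<b}\big).$$
Given the values at the pairs from six points, read $\xi_a$, for $a\le5$, as the $a$th coordinate of the first component of the value at $(p^a,p^6)$. Read the decision for $a<b\le5$ as the $(a,b)$ entry of the second component of the value at $(p^a,p^b)$. Let $M$ be the closed condition that these observations and decisions belong to $\Delta$. For $\varphi$, it holds almost everywhere.

Suppose $\psi$ is universally measurable, equals $\varphi$ almost everywhere, and satisfies the condition at all distinct points. Fix $p^6$ so that the first component of $\psi(p,p^6)$ is $p$ for almost every $p$. Draw $(p^1_1,\dots,p^5_5)$ from $\mu$, and draw every other coordinate $p^a_i$, $a\le5$, independently from $\sigma_i$.

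Each of $p^1,\dots,p^5$ then has law $\sigma$, and the six points are almost surely distinct. So the condition holds almost surely with $\xi_a=p^a_a$. By Fubini's theorem, the coordinates $p^a_i$ with $i\ne a$ can be fixed so that it still holds $\mu$-almost everywhere. The entries of $\psi(p^a,p^b)$ then define a universally measurable recourse function that is feasible $\mu$-almost everywhere. This contradicts (3.4). ∎
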